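\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Estimating Condition Number Constrained Gaussian Mixtures: A Quasi-Polynomial Approximation Scheme and a Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the estimation of a Gaussian mixture distribution (GMD) whose covariance matrices have condition numbers at most $\kappa$, when the estimate must itself be such a GMD. From samples of an arbitrary density on $\R^m$, our algorithm finds a constrained GMD with $O(K/\epsilon^2)$ components whose Hellinger error is at most $25$ times that of the best one with $K$ components, plus $\epsilon$. Its running time is $m^{O(\kappa t)}\exp(O(\kappa^4t^2/\epsilon^4))$ with $t=\log(K/\epsilon)$, which is quasi-polynomial for fixed $\kappa$ and $\epsilon$. Nothing is assumed about separation, weights, locations or scales. We also show that the exponential dependence on the accuracy is inherent if tensor principal component analysis is subexponentially hard. Under that assumption there is $\delta>0$ such that no algorithm finds an $\epsilon$-accurate GMD of any size in time $\exp((mK/\epsilon)^\delta)$, even when the data follow an exact GMD with $\kappa=2$. The density of the same data can be estimated in quasi-polynomial time.
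\end{abstract}

\noindent\textit{Keywords:} Gaussian mixture distribution, Condition number, Input modeling, Proper learning, Chance constrained program

\section{Introduction}

A chance constrained program minimizes a cost subject to
\[
\Pr\{c(\xi,x)\le0\}\ge1-\alpha ,
\]
where $x$ is the decision and $\xi\in\R^m$ is random. In applications the law of $\xi$ has to be learned from data. \cite{hu} model it by a Gaussian mixture distribution (GMD) and solve the linear case by branch-and-bound. \cite{pang} extend this approach to functions $c$ that are quadratic in $\xi$. Their error analysis leads them to bound the condition number of each covariance matrix, and they prove that such mixtures still approximate every Riemann integrable density. They fit the model by the EM algorithm and leave its efficient estimation as an open problem. That problem is the subject of this paper.

Let $\mathscr G(K,\kappa)$ be the set of GMDs with at most $K$ components, each satisfying $\lambda_{\max}(\Sigma_i)\le\kappa\lambda_{\min}(\Sigma_i)$. The scales of different components are unrelated. We observe independent samples from an arbitrary density $f$ and put
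\[
h(p,q)=\|\sqrt p-\sqrt q\|_{L^2},\qquad \OPT=\inf_{p\in\mathscr G(K,\kappa)}h(f,p).
\]
We want an estimate with error $O(\OPT)+\epsilon$. The estimate must be a GMD, because the optimization methods above take weights, means and covariance matrices as their input.

Known algorithms that return a GMD with unknown covariances are slow when $K$ grows. Those of \cite{mv} and \cite{bakshi} are polynomial for fixed $K$, but their bounds are at least doubly exponential in $K$ (see the discussion in \citealp{cks}). The method of \cite{ashtiani} is statistically almost optimal and takes time exponential in $Km^2$. When all covariances equal the identity, \cite{dk} obtain a mixture in time $\poly(mK/\epsilon)+(K/\epsilon)^{O(\log^2K)}$ by covering the set of possible means.

Faster methods are available if the output may be a sampler or a density of another form. \cite{gkl} use diffusion models for identity covariances. \cite{cks} learn well-conditioned mixtures with bounded parameters in time $m^{\poly(K/\epsilon)}$. The recent preprint \cite{psd} fits positive semidefinite (PSD) density models and reduces this to $m^{O(\log^2K+\log(1/\epsilon))}$, for a constant eigenvalue ratio and weights at least $1/\poly(K)$. These guarantees do not supply the parameters of a mixture. We determine how much more it costs to obtain them. With $t=\log(K/\epsilon)$, the results are the following.

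$\centerdot$ A member of $\mathscr G(O(K/\epsilon^2),\kappa)$ with error $25\,\OPT+\epsilon$ can be found in time $m^{O(\kappa t)}e^{O(\kappa^4t^2/\epsilon^4)}$ (Theorem \ref{main}). To our knowledge, this is the first bound quasi-polynomial in $m$ and $K$, for fixed $\kappa$ and $\epsilon$, for returning a GMD with unknown non-spherical covariances and no separation.

$\centerdot$ If only $K$ components are allowed, the exponent of the second factor is multiplied by $K$. Combined with the list-decoding algorithm of \cite{ik}, the method gives a singly exponential bound with no constraint on the condition numbers (Corollary \ref{general}).

$\centerdot$ Assume that tensor principal component analysis (PCA) is subexponentially hard. Then for some $\delta>0$, time $\exp((mK/\epsilon)^\delta)$ does not suffice to return any $\epsilon$-accurate GMD, even if $f\in\mathscr G(K,2)$ (Theorem \ref{hard}). Under this assumption, finding a mixture is exponentially harder than estimating its density, and the bound of \cite{dk} does not extend from identity covariances to condition number two.

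Section 2 converts a density estimate into a GMD, which is the main algorithmic step. Section 3 constructs the input of this conversion and completes the algorithm. Section 4 proves the lower bound, and Section 5 concludes. Auxiliary proofs are collected in the Appendix.

\section{Conversion of a Density Estimate into a GMD}

Throughout, $m\ge2$, $\kappa\ge1$ and $0<\epsilon\le1/4$. Constants in $O(\cdot)$ are absolute. Time counts operations on real numbers, including elementary functions, symmetric eigendecompositions, and uniform or normal random draws. We write $\phi_\theta$ for the Gaussian density with parameter $\theta=(\mu,\Sigma)$, $\gamma$ for the standard one, and $\|\theta\|^2=\|\mu\|^2+\|\Sigma\|_F^2$.

The conversion starts from rough guesses of the components. For $\hat\theta=(\hat\mu,\hat\Sigma)$ define
\[
J(\theta,\hat\theta)=\|\hat\Sigma^{-1/2}(\Sigma-\hat\Sigma)\Sigma^{-1/2}\|_F^2+\|\hat\Sigma^{-1/2}(\mu-\hat\mu)\|^2 .
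\]
The first term equals $\sum_l(\lambda_l-1)^2/\lambda_l$, where $\lambda_l$ are the eigenvalues of $\hat\Sigma^{-1}\Sigma$. Hence $J$ is affine invariant and ${\rm KL}(\phi_\theta\|\phi_{\hat\theta})\le J/2$. The first term also equals ${\rm tr}(\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}(\Sigma-\hat\Sigma))$, which shows that
\begin{equation}\label{four}
\text{if }\Sigma,\hat\Sigma\succeq aI,\text{ then subtracting }\tfrac a2I\text{ from both multiplies }J\text{ by at most }4.
\end{equation}
For $\omega,J_0\ge1$, an \emph{anchor} is a pair $(\hat\theta,\Gamma)$ with $0\prec\Gamma\preceq\hat\Sigma\preceq\omega\Gamma$. It is an \emph{$(\omega,J_0)$-anchor for $\theta$} if also $\Gamma\preceq\Sigma\preceq\omega\Gamma$ and $J(\theta,\hat\theta)\le J_0$. It is \emph{scalar} if $\Gamma$ is a multiple of $I$.

\subsection{An Ascent Direction from One Sample}

For a bounded function $\psi$, the map $\theta\mapsto\int\psi\phi_\theta$ is not concave. Nevertheless, one Gaussian sample associated with a better parameter gives a direction that behaves like a supergradient, and its second moment does not depend on $m$. The proof uses the classical Gaussian interpolation of Slepian and Stein.

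\begin{lemma}\label{grad}
Let $\psi:\R^m\to[0,1]$, $\theta=(\mu,\Sigma)$ and $\theta^*=(\mu^*,\Sigma^*)$ with $\Sigma,\Sigma^*\succeq I$. From $\theta$, one sample $X\sim\N(\mu^*,\Sigma^*-I/2)$ and $10m^2$ evaluations of $\psi$, one can compute a random $g$ such that
\[
\ip{Eg}{\theta^*-\theta}=\int\psi\,(\phi_{\theta^*}-\phi_\theta),\qquad E\|g\|^2\le3 .
\]
\end{lemma}

\begin{proof}
Draw $u$ uniformly from $[0,1]$ and $V\sim\N(0,\Sigma-I/2)$, and put $X_u=\mu+u(X-\mu)+\sqrt{1-u^2}\,V$. Let $g$ be the average of
\[
\psi(X_u+Z/\sqrt2)\,\big(\sqrt2Z,\ 2u(ZZ^\top-I)\big)
\]
over $10m^2$ independent vectors $Z\sim\N(0,I)$. With $\bar\psi(z)=E\psi(z+Z/\sqrt2)$, we have $E(g\mid u,X_u)=(\nabla\bar\psi(X_u),u\nabla^2\bar\psi(X_u))$.

For fixed $u$, the vector $X_u$ is Gaussian with mean $\mu+u(\mu^*-\mu)$ and covariance $\Sigma-I/2+u^2(\Sigma^*-\Sigma)$. Therefore
\[
\frac{d}{du}E\bar\psi(X_u)=\ip{E\nabla\bar\psi(X_u)}{\mu^*-\mu}+u\ip{E\nabla^2\bar\psi(X_u)}{\Sigma^*-\Sigma}.
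\]
Integration over $[0,1]$ gives the identity.

Bessel's inequality for the Hermite polynomials of degrees one and two gives, at every $z$,
\[
\tfrac12\|\nabla\bar\psi(z)\|^2+\tfrac18\|\nabla^2\bar\psi(z)\|_F^2\le{\rm Var}\,\psi(z+Z/\sqrt2)\le\tfrac14 .
\]
So the conditional mean of $g$ has squared norm at most $2$. Each averaged term has second moment at most $2m+4(m^2+m)\le10m^2$, so the conditional variance of $g$ is at most $1$.
\end{proof}

\subsection{Global Search over Gaussian Components}

Fix a density $q$ that can be evaluated. For integrable $p\ge0$ put
\[
A(p)=\int\frac{pq}{p+q}.
\]
The function $F(y)=yq/(y+q)$ is concave on $y\ge0$, with $F'(y)=q^2/(y+q)^2\in[0,1]$ and $|F''|\le2/q$. If $p$ is a density, then
\begin{equation}\label{tri}
h^2(p,q)\le\int\frac{(p-q)^2}{p+q}=2-4A(p)\le2h^2(p,q).
\end{equation}

We cannot draw the sample required by Lemma \ref{grad}. However, so few samples are needed that we can draw them from an anchor and pay for the change of measure.

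\begin{proposition}\label{search}
Suppose we are given an integrable $p_0\ge0$ that can be evaluated, weights $w_1,\dots,w_r\ge0$ with sum $w>0$, a number $\eta\in(0,1)$, and $(\omega,J_0)$-anchors for unknown parameters $\theta_1^*,\dots,\theta_r^*$. With $\poly(m,r,\omega,J_0,1/\eta)$ operations and evaluations, one can generate a list of tuples $(\theta_1,\dots,\theta_r)$ such that, with probability at least $\exp(-O(r\omega^2J_0^2/\eta^2))$, one of them satisfies
\begin{equation}\label{good}
A\Big(p_0+\sum_iw_i\phi_{\theta_i}\Big)\ge A\Big(p_0+\sum_iw_i\phi_{\theta_i^*}\Big)-w\eta .
\end{equation}
If the anchors are scalar and the $\theta_i^*$ have condition numbers at most $\kappa$, the same bound can be imposed on every generated parameter.
\end{proposition}

\begin{proof}
Represent the $i$th component in linear coordinates in which its anchor has $\Gamma=I$. Then $\|\hat\theta_i-\theta_i^*\|^2\le\omega^2J_0$. Let $\Theta=\{(\mu,\Sigma):\Sigma\succeq I\}$. In the constrained case the change of coordinates is a dilation, and we add the convex constraint $\lambda_{\max}\le\kappa\lambda_{\min}$ to $\Theta$. The projection $\Pi$ onto $\Theta$ clips eigenvalues. In the constrained case it clips them to $[b,\kappa b]$, where $b\ge1$ minimizes a univariate piecewise quadratic function.

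First consider an ideal process, started at $\theta_i=\Pi\hat\theta_i$. In each step put $p=p_0+\sum_iw_i\phi_{\theta_i}$ and $\psi=q^2/(p+q)^2$. For each $i$, obtain $g_i$ from Lemma \ref{grad} with a fresh sample, and replace $\theta_i$ by $\Pi(\theta_i+\eta g_i/3)$.

As long as (\ref{good}) fails, concavity gives
\[
\sum_iw_i\ip{Eg_i}{\theta_i^*-\theta_i}=\sum_iw_i\int\psi\,(\phi_{\theta_i^*}-\phi_{\theta_i})>w\eta ,
\]
where the expectation is conditional on the past. Projection does not increase the distance to $\theta_i^*\in\Theta$. So the potential $\sum_iw_i\|\theta_i-\theta_i^*\|^2$ decreases in conditional expectation by at least $2w\eta^2/3-w\eta^2/3=w\eta^2/3$. It is nonnegative and initially at most $w\omega^2J_0$. The expected number of steps until (\ref{good}) holds is thus at most $3\omega^2J_0/\eta^2$. With probability at least $1/2$, this happens within $k=\lceil6\omega^2J_0/\eta^2\rceil$ steps.

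The actual process draws its samples from $\N(\hat\mu_i,\hat\Sigma_i-I/2)$, runs for $k$ steps and lists all iterates. By (\ref{four}), the KL divergence of the ideal process from the actual one is at most $2rkJ_0$. If an event has probabilities $P$ and $Q$ under the two processes, the data processing inequality gives $P\log(1/Q)\le2rkJ_0+\log2$. For $P\ge1/2$ this yields $Q\ge\frac14e^{-4rkJ_0}$.
\end{proof}

\subsection{Construction of the Mixture}

We now add one component at a time, as in the greedy method of \cite{lb}. Proposition \ref{search} solves the non-convex subproblem of that method.

\begin{theorem}\label{convert}
Let $p^*$ be an unknown GMD with at most $K$ components. Suppose that a given list of $L$ anchors contains an $(\omega,J_0)$-anchor for each of them. With probability at least $0.9$, one can compute a GMD $\hat p$ with
\[
h^2(\hat p,q)\le18h^2(p^*,q)+\epsilon^2
\]
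in either of the following forms, where the cost counts operations and evaluations of $q$:
\begin{enumerate}
\item[(i)] with $O(K/\epsilon^2)$ components, at cost $\poly(m,K,L)\exp(O(\omega^2J_0^2/\epsilon^4))$;
\item[(ii)] with at most $K$ components, at cost $\poly(m)(KL)^{O(K)}\exp(O(K\omega^2J_0^2/\epsilon^4))$.
\end{enumerate}
If the anchors are scalar and $p^*\in\mathscr G(K,\kappa)$, the components of $\hat p$ can be required to have condition numbers at most $\kappa$.
\end{theorem}

\begin{proof}
Write $p^*=\sum_i\pi_i\phi_i$, $h_*=h(p^*,q)$ and $\eta=\epsilon^2/16$.

(i) We first show that for any density $p$ and $b\in(0,1]$,
\begin{equation}\label{greedy}
\sum_i\pi_iA\big((1-b)p+b\phi_i\big)\ge(1-b)A(p)+bA(p^*)-4bh_*^2-4Kb^2 .
\end{equation}
Consider the pointwise gap $F((1-b)p+bp^*)-\sum_i\pi_iF((1-b)p+b\phi_i)$. Since $0\le F'\le1$, it is at most $bp^*$. Where $q<p^*/4$, this is at most $4b(\sqrt{p^*}-\sqrt q)^2$. Elsewhere $|F''|\le8/p^*$, so the gap is at most $4b^2\sum_i\pi_i\phi_i^2/p^*\le4b^2\sum_i\phi_i$. Integration and the concavity of $A$ give (\ref{greedy}).

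At stage $n=1,2,\dots$ let $b=2/(n+1)$. For each anchor, run Proposition \ref{search} with $r=1$, $w=b$ and fixed part $(1-b)p_{n-1}$, which is zero when $n=1$. Repeat the runs until (\ref{good}) has been attained with high probability for the $\phi_i$ that maximizes $A((1-b)p_{n-1}+b\phi_i)$. Every candidate $p$ is a GMD, so $A(p)=E_p[q/(p+q)]$ can be estimated within $b\eta/2$ by sampling. Let $p_n$ be the candidate with the largest estimate.

The search and the selection together lose at most $2b\eta$. By (\ref{greedy}), the quantity $e_n=A(p^*)-4h_*^2-2\eta-A(p_n)$ satisfies $e_n\le(1-b)e_{n-1}+4Kb^2$. Hence $n(n+1)e_n\le(n-1)ne_{n-1}+16K$, and $e_n\le16K/(n+1)$. For $n=\lceil128K/\epsilon^2\rceil$, (\ref{tri}) gives
\[
h^2(p_n,q)\le2h_*^2+16h_*^2+8\eta+\frac{64K}{n+1}\le18h_*^2+\epsilon^2 .
\]
Making the total failure probability less than $0.1$ stays within the stated cost.

(ii) Enumerate the probability vectors whose $K$ entries are multiples of $1/\lceil K/\eta\rceil$, and all assignments of anchors to components. One of these vectors is within $\eta$ of $\pi$ in $\ell^1$, and using it changes $A(p^*)$ by at most $\eta$. Run Proposition \ref{search} repeatedly with $r=K$ and $p_0=0$, and select as before. Then $A(\hat p)\ge A(p^*)-3\eta$, and (\ref{tri}) applies.
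\end{proof}

Apart from the evaluation of $q$, the cost of this conversion is a fixed polynomial in $m$. In form (i) it is quasi-polynomial in $K$ as soon as $J_0$ is logarithmic in $K$.

\section{Algorithm for Estimating a Constrained GMD}

It remains to produce the density $q$ and the anchors. We use squared Hermite expansions, which go back to \cite{gn} and are a form of the PSD fitting applied to mixtures in \cite{psd}. The idea of refreshing warm starts while the noise level decreases comes from \cite{gkl}. Quasi-polynomial density estimation is thus not new. We give proofs because we need it for arbitrary $f$ and together with anchors.

\subsection{Density Estimation from Anchors}

Given $L$ anchors and a degree $D$, let $\mathscr Q$ be the convex hull of the densities $P^2\phi_{\hat\theta}$, where $\hat\theta$ is in the list and $P$ is a polynomial of degree at most $D$. Put $N=L\binom{m+D}{D}$.

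\begin{lemma}\label{approx}
If the list contains an $(\omega,J_0)$-anchor for $\theta$, then some $q\in\mathscr Q$ satisfies $h^2(\phi_\theta,q)\le2\exp(-(D-J_0)/(3\omega))$.
\end{lemma}

\begin{lemma}\label{fit}
Let $f$ be any density and $\delta\in(0,1)$. With $\poly(mN/\delta)$ samples and operations, one can compute a positive $\hat q\in\mathscr Q$ such that, with probability at least $1-\delta$, for all $q\in\mathscr Q$ and $u>0$,
\[
{\rm (a)}\ \ {\Pr}_f\{q>u\hat q\}\le2/u+\delta,\qquad{\rm (b)}\ \ h(q,\hat q)\le4.5\,h(f,q)+3\sqrt\delta .
\]
\end{lemma}

The proofs are in Appendices A and B.

\subsection{Anchors from a Density Estimate}

The next lemma, proved in Appendix C, works in the opposite direction.

\begin{lemma}\label{extract}
Let $\theta=(\mu,\Sigma)$ with $aI\preceq\Sigma\preceq\omega aI$, let $q\in\mathscr Q$, and let $\nu$ be a density with $\nu\le e^\ell\min(\phi_\theta,q)$, where $\ell\ge1$. From $q,a,\omega$ and two independent samples of $\nu$, one can compute in time $\poly(L)m^{O(D+1)}$ an anchor $(\hat\theta,aI)$ which, with probability at least $1/2$, is an $(\omega,C_1\omega\ell)$-anchor for $\theta$. Here $C_1\ge1$ is an absolute constant.
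\end{lemma}

The accuracy of the new anchor does not depend on the accuracy of the anchors that define $\mathscr Q$. We can therefore alternate the two steps without accumulating errors.

\begin{proposition}\label{anchors}
Let $0<\beta\le1/4$ and $\ell=\log(1/\beta)$. With $m^{O(\kappa\ell)}$ samples of $f$ and operations, one can compute a list of $\poly(\log(m\kappa)/\beta)$ scalar anchors with the following property. For each fixed $\theta$ with condition number at most $\kappa$ and $\int\min(f,\phi_\theta)\ge\beta$, the list contains a $(4\kappa,O(\kappa\ell))$-anchor for $\theta$ with probability at least $1-\beta$.
\end{proposition}

\begin{proof}
Let $\nu$ be the density proportional to $\min(f,\phi_\theta)$, so that $\nu\le\min(f,\phi_\theta)/\beta$. A pair of samples from $f$ can be regarded, with probability $\beta^2$, as a pair $X,X'$ of independent samples from $\nu$.

We first find the location and the scale. Let $\lambda=\lambda_{\min}(\Sigma)$. By Markov's inequality, and by the bound on the density of one coordinate, with probability at least $1/2$,
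\[
\|X-\mu\|^2,\ \|X'-\mu\|^2\le20m\kappa\lambda/\beta,\qquad\|X-X'\|^2\ge\beta^2\lambda/100 .
\]
In that case one of $O(\log(m\kappa/\beta))$ numbers $a=2^i\|X-X'\|^2$, with $i$ in a known range of integers, lies in $[\lambda/2,\lambda]$. Take $O(\ell/\beta^2)$ pairs, run the procedure below for every resulting $(X,a)$, and merge the outputs. With probability at least $1-\beta/2$ some $(X,a)$ is as described. After a translation and a dilation it equals $(0,1)$, and then $I\preceq\Sigma\preceq2\kappa I$ and $\|\mu\|^2\le40m\kappa/\beta$.

Let $f_j,\nu_j,\phi_j$ be the convolutions of $f,\nu,\phi_\theta$ with $\N(0,(2^j-1)I)$. We can sample from $f_j$, and the covariance of $\phi_j$ has its spectrum in $[2^j,2\kappa2^j]$. Put $J_0=48C_1\kappa\ell$. For some known $j_0=O(\log(m\kappa/\beta))$, the pair $((0,2^{j_0}I),2^{j_0}I)$ is a $(4\kappa,J_0)$-anchor for $\phi_{j_0}$.

Suppose that $j\ge1$ and the current list contains a $(4\kappa,J_0)$-anchor for $\phi_j$. By Lemma \ref{approx} with $D=O(\kappa\ell)$, some $q\in\mathscr Q$ has $h^2(\phi_j,q)\le\beta/16$. Apply Lemma \ref{fit} to $f_j$ with $\delta=\beta/(8j_0)$. Since $\nu_j\le\min(f_j,\phi_j)/\beta$,
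\[
{\Pr}_{\nu_j}\{\phi_j>4q\}\le4h^2(\phi_j,q)/\beta\le\tfrac14,\qquad{\Pr}_{\nu_j}\{q>16\hat q/\beta\}\le\tfrac14 .
\]
Let $\nu'$ be $\nu_j$ conditioned on the complement of these two events. Then
\[
\nu'\le128\beta^{-2}\min(\phi_j,\hat q)\le e^{6\ell}\min(\phi_j,\hat q),\qquad f_j\ge\beta\nu'/2 .
\]
Apply Lemma \ref{extract}, with $a=2^j$ and $\omega=2\kappa$, to $O(\beta^{-2}\log(1/\delta))$ fresh pairs from $f_j$. With probability at least $1-\delta$, one output is a $(2\kappa,J_0/4)$-anchor for $\phi_j$. Subtract $2^{j-1}I$ from $\hat\Sigma$ and $\Gamma$ in every output, and let the results replace the current list. By (\ref{four}), the new list contains a $(4\kappa,J_0)$-anchor for $\phi_{j-1}$. The $j_0$ steps fail with total probability at most $2j_0\delta\le\beta/4$.
\end{proof}

\subsection{Accuracy and Complexity}

\begin{theorem}\label{main}
Let $f$ be any density on $\R^m$ and $t=\log(K/\epsilon)$. A randomized algorithm that draws $m^{O(\kappa t)}$ samples returns, with probability at least $2/3$, a GMD $\hat p$ with
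\[
h(f,\hat p)\le25\,\OPT+\epsilon
\]
in either of the following forms:
\begin{enumerate}
\item[(i)] $\hat p\in\mathscr G(O(K/\epsilon^2),\kappa)$, in time $m^{O(\kappa t)}\exp(O(\kappa^4t^2/\epsilon^4))$;
\item[(ii)] $\hat p\in\mathscr G(K,\kappa)$, in time $m^{O(\kappa t)}\exp(O(K\kappa^4t^2/\epsilon^4))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\epsilon_1=\epsilon/60$ and $\beta=\epsilon_1^4/(128K)$. Choose $p=\sum_i\pi_i\phi_i\in\mathscr G(K,\kappa)$ with $h(f,p)\le\OPT+\epsilon_1/2$. Delete the components with $\int\min(f,\phi_i)<\beta$ and renormalize to obtain $p^*$. By the Cauchy--Schwarz inequality, each deleted component has $\int\sqrt{f\phi_i}\le\sqrt{2\beta}$. Therefore
\[
\int\sqrt{fp}\le\int\sqrt{fp^*}+\sqrt{2\beta K},
\]
which gives $h(f,p^*)\le\OPT+\epsilon_1$. If every component is deleted, the same estimate gives $\OPT\ge1$, and any output is accurate enough.

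Compute the list of Proposition \ref{anchors}. With probability at least $1-K\beta$, it contains a $(4\kappa,O(\kappa t))$-anchor for every component of $p^*$. By Lemma \ref{approx} and the joint convexity of $h^2$, a degree $D=O(\kappa t)$ gives $q\in\mathscr Q$ with $h(p^*,q)\le\epsilon_1$. Lemma \ref{fit}(b) with $\delta=\epsilon_1^2/9$ then gives
\begin{equation}\label{improper}
h(p^*,\hat q)\le4.5\,\OPT+11\epsilon_1 .
\end{equation}
Apply Theorem \ref{convert} to $\hat q$ with accuracy $\epsilon_1$. The result satisfies
\[
h(f,\hat p)\le h(f,p^*)+(1+\sqrt{18})\,h(p^*,\hat q)+\epsilon_1\le25\,\OPT+\epsilon .
\]
The failure probability is at most $K\beta+\delta+0.1<1/3$, and one evaluation of $\hat q$ costs $m^{O(\kappa t)}$. In form (ii), the factor $(\log m)^{O(K)}$ is absorbed by using $(\log m)^k\le k!\,m$.
\end{proof}

By (\ref{improper}), the intermediate density $\hat q$ already has error at most $6\,\OPT+\epsilon$, and it is found in time $m^{O(\kappa t)}$. The remaining factor is spent only on turning it into a GMD.

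The guarantee transfers to chance constraints. For every event $B$ we have $|\sqrt{\Pr_f(B)}-\sqrt{\Pr_{\hat p}(B)}|\le h(f,\hat p)$. Suppose that $h(f,\hat p)\le d\le\sqrt\alpha/2$, and impose the risk level $(\sqrt\alpha-d)^2$ under $\hat p$. Every feasible decision then has true risk at most $\alpha$, and every decision with true risk at most $(\sqrt\alpha-2d)^2$ is feasible.

The condition number was needed only to find the anchors. Theorem 1.4 of \cite{ik} gives another source. Their algorithm receives $n\ge m^{\poly(1/a)}$ independent samples of $\N(\mu,\Sigma)$, of which an adversary has replaced a fraction $1-a$. It runs in time $n^{\poly(1/a)}$, with polynomial dependence on the bit complexity of the input and of $\Sigma$, and returns $2^{\poly(1/a)}$ pairs. With probability $0.99$, one pair satisfies, for $\Delta=\poly(1/a)$,
\[
(\mu-\hat\mu)(\mu-\hat\mu)^\top\preceq\Delta(\Sigma+\hat\Sigma),\quad\Delta^{-1}\hat\Sigma\preceq\Sigma\preceq\Delta\hat\Sigma,\quad\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I\|_F\le\Delta .
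\]

\begin{corollary}\label{general}
Let $\kappa=\infty$. With probability at least $2/3$, a GMD with at most $K$ components and error at most $25\,\OPT+\epsilon$ can be found with $m^{\poly(K/\epsilon)}$ samples and operations, together with $O(\log2K)$ calls to the above algorithm with $1/a=\poly(K/\epsilon)$.
\end{corollary}

\begin{proof}
Keep $\beta$ and $p^*$ from the previous proof and take $a=\beta/2$. A large sample of $f$ can be coupled with a sample of any component of $p^*$ so that, with probability $0.99$, at least a fraction $a$ of the points agree. After $O(\log2K)$ independent calls, with probability $0.99$ every component has a pair as above. With $\Gamma=\hat\Sigma/\Delta$, this pair is a $(\Delta^2,3\Delta^3)$-anchor. Continue as before with $D=\poly(K/\epsilon)$ and Theorem \ref{convert}(ii).
\end{proof}

\section{Hardness of Accurate Estimation by a GMD}

We now show that the last step cannot be made quasi-polynomial in $1/\epsilon$, subject to a standard conjecture. A \emph{spike} is a tensor $U=u_1\otimes\cdots\otimes u_{10}$ with independent factors uniform on $\{\pm n^{-1/2}\}^n$. Let $W\in(\R^n)^{\otimes10}$ have independent standard normal entries, and put $\sigma=n^{-9/4}$.

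\begin{assumption}\label{pca}
There is $\delta_0>0$ such that no randomized algorithm with running time $\exp(n^{\delta_0})$ distinguishes $Y=U+\sigma W$ from $Y=\sigma W$ with error probability tending to zero.
\end{assumption}

This is the tensor PCA problem of \cite{rm}. Restricting their symmetric model to an off-diagonal block gives independent factors. For order $10$, the known polynomial time algorithms need $1/\sigma$ of order $n^{5/2}$. Polynomially below this level, the best known algorithms take time $\exp(n^{\Omega(1)})$ \citep{wem}, and \cite{kwb} prove matching bounds for low-degree polynomials. The assumption itself is unproved.

\begin{theorem}\label{hard}
Under Assumption \ref{pca}, there is $\delta>0$ for which no algorithm does the following. Given $m,K,\epsilon$ and samples of any $p\in\mathscr G(K,2)$, it runs in time $O(\exp((mK/\epsilon)^\delta))$ and, with probability at least $2/3$, lists the parameters of a GMD within total variation distance $\epsilon$ of $p$. The output may have any number of components and any positive definite covariance matrices.
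\end{theorem}

Total variation distance is at most $h$, so the theorem also covers Hellinger error. In the proof, the unknown spike is hidden among many spikes that we generate ourselves, and their sum is encoded in the tenth moments of a GMD. Any GMD that matches these moments exposes one of the spikes, and the estimator cannot tell which ones are ours.

\subsection{Encoding a Tensor in a GMD}

Fix $\delta_1=\min(\delta_0/2,1/200)$, let $n$ be large, and put
\[
m=10n,\quad\Lambda=\lceil n^{\delta_1}\rceil,\quad c=(2\Lambda)^{-10},\quad r=\lceil n^{31/4}\rceil,\quad K=n^{11},\quad\epsilon=n^{-28}.
\]
For $z=(z_1,\dots,z_{10})\in\R^m$ and a tensor $T$, write $T(z)=\ip T{z_1\otimes\cdots\otimes z_{10}}$. Let $\chi_T(z)$ be $cT(z)/(3r)$ clipped to $[-1,1]$, and define
\[
s_T(z)=\gamma(z)\Big(1+\frac{cT(z)}{3r}\Big),\qquad f_T(z)=\gamma(z)(1+\chi_T(z)).
\]
Since $\chi_T$ is odd in $z_1$, the function $f_T$ is a density. To sample from it, draw $z\sim\gamma$ and negate $z_1$ with probability $(1-\chi_T(z))/2$. This requires no decomposition of $T$.

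\begin{lemma}\label{encode}
Suppose that $T$ is a sum of at most $r+n^{10}$ rank-one tensors whose norms add up to at most $3r$. Then $f_T$ and some $p\in\mathscr G(K,2)$ are both within $O(e^{-\Lambda^2/2})$ of $s_T$ in $L^1$.
\end{lemma}

\begin{proof}
The function $s_T$ is a convex combination of $\gamma$ and at most $r+n^{10}$ functions $\gamma(1+cV)$, where $V=v_1\otimes\cdots\otimes v_{10}$ has unit factors. By convexity, $\|f_T-s_T\|_1\le E_\gamma(|cV|-1)_+$. This is $O(e^{-\Lambda^2})$, because $|cV(z)|>1$ forces some $|v_a^\top z_a|>2\Lambda$.

For $y\in\Lambda^{-1}\mathbb Z$ put $w(y)=\Lambda^{-1}\phi_{(0,1/2)}(y)$. In one dimension,
\[
w(y)\phi_{(y,1/2)}(\zeta)=\gamma(\zeta)\,\Lambda^{-1}\phi_{(\zeta/2,1/4)}(y).
\]
By Poisson summation, for $k\in\{0,1\}$,
\[
\sum_y y^kw(y)\phi_{(y,1/2)}(\zeta)=\gamma(\zeta)\Big((\zeta/2)^k+O\big((1+|\zeta|)e^{-\Lambda^2}\big)\Big).
\]
Restricting the sum to $|y|\le\Lambda$ changes it by $O(e^{-\Lambda^2/2})$ in $L^1$.

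For each tuple $(y_1,\dots,y_{10})$ of the remaining points, take the Gaussian with independent blocks $z_a\sim\N(y_av_a,I-v_av_a^\top/2)$. Its condition number is $2$. Give it the nonnegative weight $\prod_aw(y_a)\cdot(1+\prod_a(y_a/\Lambda))$. Taking products of the one-dimensional estimates shows that the weighted sum is within $O(e^{-\Lambda^2/2})$ of $\gamma(1+cV)$, also after normalization. The total number of components is at most $(r+n^{10})(2\Lambda^2+1)^{10}+1\le K$.
\end{proof}

\subsection{Recovering a Spike from an Estimate}

Let $\mathscr B$ be the set of tensors obtained by splitting the ten modes into five pairs and taking the product of five matrices, one on each pair, of Frobenius norm at most one. By Wick's formula, the tensor $E_{\phi_\theta}(z_1\otimes\cdots\otimes z_{10})$ is a sum of a constant number of terms. Each is a product of off-diagonal blocks of $\Sigma$ and an even number of blocks of $\mu$. After the blocks of $\mu$ are paired, every nonzero term divided by its norm belongs to $\mathscr B$. We call these normalized terms the \emph{Wick tensors} of $\theta$.

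\begin{lemma}\label{random}
Let $U_1,\dots,U_r$ be independent spikes and $S=\sum_iU_i$. With probability $1-o(1)$, all $B\in\mathscr B$ satisfy
\[
|\ip SB|\le n^{-1/9}+O(\log^3n)\max_i|\ip{U_i}B|^{1/5},\qquad|\ip{\sigma W}B|\le n^{-1}.
\]
\end{lemma}

The proof is in Appendix D. Say that a GMD \emph{hits} a spike $U$ if one of its components has a Wick tensor $B$ with $|\ip UB|\ge n^{-1/2}$.

\begin{lemma}\label{hit}
Let $T=S+2\sigma W'$, where $W'$ is a standard normal tensor independent of the spikes. With probability $1-o(1)$, the tensor $T$ satisfies the hypothesis of Lemma \ref{encode}, and every GMD with at most $e^\Lambda$ components that is within total variation distance $2\epsilon$ of $f_T$ hits some $U_i$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, the absolute values of the entries of $W'$ add up to at most $n^{10}$. Since $2\sigma n^{10}\le2r$, the hypothesis of Lemma \ref{encode} then holds. The variable $\ip ST$ has mean $r$ and variance at most $2r^2n^{-10}+4\sigma^2r$. So we may also assume that $\ip ST\ge r/2$ and that Lemma \ref{random} applies.

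Let $\hat p=\sum_j\pi_j\phi_j$ be such a GMD, and let $\Omega=\{\hat p>4\gamma\}$. Since $f_T\le2\gamma$, we have $\Pr_{\hat p}(\Omega)\le4\epsilon$. Call a component regular if $\pi_j\ge\epsilon e^{-\Lambda}$ and $\Pr_{\phi_j}(\Omega)\le1/4$. The other components have total weight at most $17\epsilon$.

Consider a regular component with parameter $(\mu,\Sigma)$. Outside $\Omega$ it satisfies $\phi_j\le e^{2\Lambda}\gamma$. For every unit vector $v$, it follows that
\[
{\Pr}_{\phi_j}\{|v^\top z|>3\sqrt\Lambda\}\le\tfrac14+2e^{2\Lambda-9\Lambda/2}\le\tfrac38 .
\]
Thus $\|\mu\|^2\le9\Lambda$, and the eigenvalues $\lambda_l$ of $\Sigma$ are $O(\Lambda)$. The formula for the affinity of two Gaussians gives
\[
\tfrac34e^{-\Lambda}\le\int\sqrt{\phi_j\gamma}\le\prod_l\Big(1-\frac{(\lambda_l-1)^2}{(\lambda_l+1)^2}\Big)^{1/4}.
\]
Hence $\|\Sigma-I\|_F^2=O(\Lambda^3)$, and each term in Wick's formula has norm $O(\Lambda^{15/2})$.

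Let $\tilde p$ be the sum of the regular terms of $\hat p$. Then $\|\tilde p-s_T\|_1=O(\epsilon)$. Since $|S(z)|\le r\|z\|^{10}$ and $\|T\|\le3r$, the bounds above give $\int S^2(\tilde p+|s_T|)=O(r^2n^{10})$. By the Cauchy--Schwarz inequality,
\[
\int S\tilde p\ge\int Ss_T-O(\sqrt\epsilon\,rn^5)=\frac{c\ip ST}{3r}-O(n^{-5/4})\ge\frac c7 .
\]
Some Wick tensor $B$ of a regular component therefore has $\ip SB\ge\Lambda^{-18}$. As $\Lambda^{18}=o(n^{1/9})$, Lemma \ref{random} gives $\max_i|\ip{U_i}B|\ge\Lambda^{-91}\ge n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
Suppose that such an algorithm exists for $\delta=\delta_1/41$. As $mK/\epsilon=10n^{40}$, it takes at most $e^\Lambda$ steps, and we stop it after that many steps on any input.

Given $Y$, one \emph{trial} proceeds as follows. Draw spikes $U_2,\dots,U_r$ and a standard normal tensor $W''$, and form
\[
T=Y+\sum_{i=2}^rU_i+\sqrt3\,\sigma W''.
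\]
Run the algorithm on samples of $f_T$ after a uniformly random change of the signs of the $m$ coordinates, and undo this change in the output. The trial accepts if some Wick tensor $B$ of the output has $|\ip YB|\ge n^{-1/2}/2$.

Assume the second bound of Lemma \ref{random}, which holds with probability $1-o(1)$. If $Y=\sigma W$, no trial accepts. If $Y=U_1+\sigma W$, a trial accepts whenever its output hits $U_1$. It remains to bound the probability of a hit.

In the second case $T=S+2\sigma W'$, where $W'=(W+\sqrt3W'')/2$ is standard normal. By Lemma \ref{encode}, $e^\Lambda$ samples of $f_T$ are within total variation distance $o(1)$ of samples from a member of $\mathscr G(K,2)$. By Lemma \ref{hit}, the output hits some spike with probability at least $1/2$. It depends on the spikes only through their sum, so it hits $U_1$ with probability at least $1/(2r)$. Because of the random signs, the same is true conditionally on each value of $U_1$.

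Fix $U_1$ and put $a=1/(4r)$. Let $G$ be the set of values of $W'$ given which the output hits $U_1$ with probability at least $a$. This set has Gaussian measure at least $a$. The tensors $W$ and $W'$ have correlation $1/2$. For this correlation, the reverse hypercontractive inequality of \cite{borell} gives
\[
\Pr\{W\in G',\,W'\in G\}\ge\Pr\{W\in G'\}^2\Pr\{W'\in G\}^2
\]
for all measurable $G'$. Take $G'=\{w:\Pr(W'\in G\mid W=w)<a^4\}$. The inequality forces $\Pr\{W\in G'\}<a$. For $W\notin G'$, each trial hits $U_1$ with probability at least $a^5$.

Run $\lceil n/a^5\rceil$ independent trials and accept if any of them does. This distinguishes the two cases with error $o(1)$ in time $\poly(n)e^\Lambda$, contrary to Assumption \ref{pca}.
\end{proof}

\section{Conclusion}

For fixed condition number and accuracy, a constrained GMD with $O(K)$ components can be fitted to samples from any density in quasi-polynomial time, with a global error guarantee. If tensor PCA is subexponentially hard, the exponential dependence on a power of $1/\epsilon$ cannot be removed from an algorithm that is quasi-polynomial in $m$ and $K$. Under that assumption, the expensive part of accurate input modeling is the requirement that the estimate be a Gaussian mixture.

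These are complexity results. The constants are large, and we have not tested the algorithm numerically. We do not know whether exactly $K$ components can be obtained in quasi-polynomial time at fixed accuracy, what the correct power of $1/\epsilon$ is, or whether Theorem \ref{hard} follows from a worst-case assumption.

\section*{Appendix}

\subsection*{Appendix A: Proof of Lemma \ref{approx}}

After an affine map, $\hat\theta=(0,I)$ and $\Sigma$ is diagonal with entries $\lambda_l\in[1/\omega,\omega]$. Let $v_k$ be the Hermite component of degree $k$ of the unit vector $v=\sqrt{\phi_\theta/\gamma}\in L^2(\gamma)$. For $|x|<1$, Mehler's formula gives $G(x):=\sum_kx^k\|v_k\|^2=E[v(X)v(X')]$, where $X,X'$ are standard normal vectors with correlation $x$. Integration in the independent variables $X\pm X'$ yields
\[
G(x)=\prod_l\Big(1-\frac{(x^2-1)(\lambda_l-1)^2}{4\lambda_l}\Big)^{-1/2}\exp\Big(\frac{(x-1)\mu_l^2}{4-2(x-1)(\lambda_l-1)}\Big).
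\]
The right side is analytic for $|x|<(\omega+1)/(\omega-1)$, so the identity also holds at $x=1+1/(2\omega)$. At this point $x^2-1\le5/(4\omega)$ and $(x-1)(\lambda_l-1)\le1/2$. Using $(\lambda_l-1)^2/\lambda_l\le\omega$ and $(1-y)^{-1/2}\le e^y$ on $[0,1/2]$, we get $\log G(x)\le J_0/(3\omega)$. Since $\log x\ge1/(3\omega)$,
\[
\tau:=\sum_{k>D}\|v_k\|^2\le x^{-D}G(x)\le e^{-(D-J_0)/(3\omega)}.
\]
Let $P$ be $\sum_{k\le D}v_k$ normalized in $L^2(\gamma)$. Then $h^2(\phi_\theta,P^2\gamma)\le\|v-P\|^2=2-2\sqrt{1-\tau}\le2\tau$.\qed

\subsection*{Appendix B: Proof of Lemma \ref{fit}}

We approximately maximize the likelihood. Its robustness over convex models is known from \cite{bb}, and the following direct argument is in the same spirit.

Let $E_n$ denote the average over $n$ samples. For each anchor, choose an orthonormal basis of the polynomials of degree at most $D$ in $L^2(\phi_{\hat\theta})$. Start with the average $\hat q$ of the $N$ corresponding densities. By the Cauchy--Schwarz inequality, every $q\in\mathscr Q$ is at most $N$ times this average. So $E_n\log\hat q$ can increase by at most $\log N$ in total.

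Maximizing $E_n(q/\hat q)$ over $\mathscr Q$ amounts to one eigenvalue problem per anchor. While the maximum exceeds $1+\delta$, replace $\hat q$ by $(1-b)\hat q+bq$, where $q$ is a maximizer and $b=\delta/(8n^2)$. The truncated ratio $R=\min(q/\hat q,2n)$ still has $E_nR\ge1+\delta$. Hence the gain is at least
\[
E_n\log(1+b(R-1))\ge b\delta-4n^2b^2=\delta^2/(16n^2).
\]
After polynomially many steps, $E_n(q/\hat q)\le1+\delta$ for all $q\in\mathscr Q$.

The class $\mathscr Q$ spans a space of dimension at most $N^2$. So the sets $\{q>uq'\}$, with $q,q'\in\mathscr Q$ and $u>0$, have VC dimension at most $N^2$. For $n=\poly(N/\delta)$, with probability at least $1-\delta$, their empirical and true probabilities all differ by at most $\delta$. Markov's inequality for $E_n$ now proves (a).

For (b), let $\chi=(q-\hat q)/(q+\hat q)$. This is an increasing function of $q/\hat q$ with values in $[-1,1]$, and $\chi\le(q/\hat q-1)/2$. Integration over its level sets gives $\int f\chi\le\delta/2+2\delta$. Put $\Delta=\int(q+\hat q)\chi^2$ and $h=h(f,q)$. Then $\int q\chi=\Delta/2$. The identity $f-q=(\sqrt f-\sqrt q)^2+2\sqrt q(\sqrt f-\sqrt q)$ gives $|\int(f-q)\chi|\le h^2+2h\sqrt\Delta$. Hence $(\sqrt\Delta-2h)^2\le6h^2+5\delta$, and $h(q,\hat q)\le\sqrt\Delta\le(2+\sqrt6)h+\sqrt{5\delta}$.\qed

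\subsection*{Appendix C: Proof of Lemma \ref{extract}}

Rescale so that $a=1$. A subscript $s$ denotes convolution with $\N(0,sI)$. For $p\in\{q,\phi_\theta\}$ and $s>0$, we have $0\le{\rm KL}(\nu_s\|p_s)\le\ell$ and the relative de Bruijn identity
\[
\frac d{ds}{\rm KL}(\nu_s\|p_s)=-\frac12\int\nu_s\|\nabla\log\nu_s-\nabla\log p_s\|^2 .
\]
It follows from the heat equation by integration by parts. This is justified because the densities and their derivatives have Gaussian tails and the logarithmic gradients grow at most linearly.

Draw $s$ uniformly from $[\sqrt\omega,2\sqrt\omega]$. Put $H=(\Sigma+sI)^{-1}$ and $e(y)=\nabla\log q_s(y)+H(y-\mu)$. Applying the identity to both choices of $p$ gives
\begin{equation}\label{score}
E_s\int\nu_s\|e\|^2\le8\ell/\sqrt\omega .
\end{equation}
The values of $q_s$ and $\nabla q_s$ are Gaussian integrals of polynomials of degree at most $2D+1$, so they can be computed within the stated time.

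\emph{Covariance.} Let $X$ be the first sample. Draw a uniformly random orthonormal basis $v_1,\dots,v_m$ and $R>0$ with $R^2\sim\chi^2_m$. Given $s$, each point $Y_k^\pm=X\pm\sqrt sRv_k$ has density $\nu_s$. Define $\tilde H$ by
\[
\tilde Hv_k=\frac{\nabla\log q_s(Y_k^-)-\nabla\log q_s(Y_k^+)}{2\sqrt sR}=Hv_k+\frac{e(Y_k^-)-e(Y_k^+)}{2\sqrt sR}.
\]
By (\ref{score}), $E(R^2\|\tilde H-H\|_F^2)\le8m\ell/\omega$. Also $\Pr\{R^2\ge m/400\}\ge0.9$. So $\|\tilde H-H\|_F^2=O(\ell/\omega)$ with probability at least $0.8$. Let $\hat H$ be the Frobenius projection of $\tilde H$ onto the symmetric matrices with spectrum in $[(\omega+s)^{-1},(1+s)^{-1}]$. This convex set contains $H$. Thus $M=\hat H-H$ satisfies $\|M\|_F^2=O(\ell/\omega)$ and $\|M\|_{\rm op}^2\le1/\omega$. Put $\hat\Sigma=\hat H^{-1}-sI$, whose spectrum lies in $[1,\omega]$.

\emph{Mean.} Add $\N(0,sI)$ noise to the second sample to obtain $Y$, and put $\hat\mu=Y+\hat H^{-1}\nabla\log q_s(Y)$. Then
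\[
\hat H(\hat\mu-\mu)=M(Y-\mu)+e(Y).
\]
Given $s$ and $M$, the density of $Y$ is at most $e^\ell$ times that of $\N(\mu,\Sigma+sI)$, and $\Sigma+sI\preceq3\omega I$. By Gaussian concentration, except with probability $e^{-3}$,
\[
\|M(Y-\mu)\|\le\sqrt{3\omega}\big(\|M\|_F+\|M\|_{\rm op}\sqrt{2\ell+6}\big)=O(\sqrt\ell).
\]
By (\ref{score}), $\|e(Y)\|=O(\sqrt\ell)$ with probability at least $0.9$.

Finally, $\Sigma-\hat\Sigma=(\hat\Sigma+sI)M(\Sigma+sI)$, and $(\lambda+s)^2/\lambda\le9\omega$ for $\lambda\in[1,\omega]$. With probability at least $1/2$ we obtain
\[
J(\theta,\hat\theta)\le81\omega^2\|M\|_F^2+9\omega\|\hat H(\hat\mu-\mu)\|^2=O(\omega\ell).
\]
\qed

\subsection*{Appendix D: Proof of Lemma \ref{random}}

The set $\mathscr B$ contains an $n^{-10}$-net of size at most $e^M$, for an integer $M=\Theta(n^2\log n)$. A Gaussian tail bound over the net, together with $\|W\|\le2n^5$, gives $\sup_B|\ip WB|=O(\sqrt M)$ with probability $1-o(1)$. This proves the second claim.

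Fix $B$ in the net and put $a_i=\ip{U_i}B$. These variables are independent and symmetric, with $Ea_i^2\le n^{-10}$. Bonami's inequality for polynomials of degree ten in random signs gives $Ea_i^4\le9^{10}n^{-20}$. By Bernstein's inequality, except with probability $e^{-2M}$, the sum of the $a_i$ clipped to $[-n^{-3},n^{-3}]$ has absolute value
\[
O\big(\sqrt{Mrn^{-10}}+Mn^{-3}\big)=O(n^{-1/8}\sqrt{\log n}).
\]
The set $\mathscr I=\{i:|a_i|>n^{-3}\}$ has expected size at most $9^{10}rn^{-8}\le1$. Thus $\Pr\{|\mathscr I|\ge2M\}\le1/(2M)!\le e^{-2M}$. By a union bound, both estimates hold on the whole net with probability $1-o(1)$.

By Hoeffding's inequality, we may also assume that corresponding factors of any two distinct spikes have inner product $O(\sqrt{\log n/n})$ in absolute value. Fix four modes and, for $i\in\mathscr I$, take the product of the four factors of $U_i$ in these modes. By Gershgorin's theorem, the Gram matrix of these products has norm at most
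\[
1+2M\cdot O(\log^2n/n^2)=O(\log^3n).
\]

Write $a_i=b_{i1}\cdots b_{i5}$, with one factor for each matrix in $B$. Consider the indices $i\in\mathscr I$ for which $|b_{i5}|$ is the smallest factor, so that $|b_{i5}|\le|a_i|^{1/5}$. Their contribution to $\sum|a_i|$ is at most
\[
\max_i|a_i|^{1/5}\Big(\sum_{i\in\mathscr I}b_{i1}^2b_{i2}^2\Big)^{1/2}\Big(\sum_{i\in\mathscr I}b_{i3}^2b_{i4}^2\Big)^{1/2}\le O(\log^3n)\max_i|a_i|^{1/5},
\]
by the bound on the Gram matrices. The other four cases are identical. Passing from the net to $\mathscr B$ changes $\sum_ia_i$ by at most $rn^{-10}$ and $\max_i|a_i|^{1/5}$ by at most $n^{-2}$. These errors and the clipped sum are absorbed in $n^{-1/9}$.\qed

\begin{thebibliography}{99}

\bibitem[arXiv:2612.38154(2026)]{psd}
arXiv:2612.38154. 2026. Learning Gaussian mixture models using PSD density fitting. Preprint.

\bibitem[Ashtiani et~al.(2018)]{ashtiani}
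Ashtiani, H., S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. 2018. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. arXiv:1710.05209.

\bibitem[Bakshi et~al.(2022)]{bakshi}
Bakshi, A., I. Diakonikolas, H. Jia, D. M. Kane, P. K. Kothari, S. S. Vempala. 2022. Robustly learning mixtures of $k$ arbitrary Gaussians. {\it Proceedings of STOC}.

\bibitem[Baraud and Birg\'e(2018)]{bb}
Baraud, Y., L. Birg\'e. 2018. Rho-estimators revisited: General theory and applications. {\it Annals of Statistics} {\bf 46} 3767--3804.

\bibitem[Borell(1982)]{borell}
Borell, C. 1982. Positivity improving operators and hypercontractivity. {\it Mathematische Zeitschrift} {\bf 180} 225--234.

\bibitem[Chen et~al.(2024)]{cks}
Chen, S., V. Kontonis, K. Shah. 2024. Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893.

\bibitem[Diakonikolas and Kane(2020)]{dk}
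Diakonikolas, I., D. M. Kane. 2020. Small covers for near-zero sets of polynomials and learning latent variable models. {\it Proceedings of FOCS}.

\bibitem[Gallant and Nychka(1987)]{gn}
Gallant, A. R., D. W. Nychka. 1987. Semi-nonparametric maximum likelihood estimation. {\it Econometrica} {\bf 55} 363--390.

\bibitem[Gatmiry et~al.(2024)]{gkl}
Gatmiry, K., J. Kelner, H. Lee. 2024. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

\bibitem[Hu et~al.(2022)]{hu}
Hu, Z., W. Sun, S. Zhu. 2022. Chance constrained programs with Gaussian mixture models. {\it IISE Transactions} {\bf 54} 1117--1130.

\bibitem[Ivkov and Kothari(2022)]{ik}
Ivkov, M., P. K. Kothari. 2022. List-decodable covariance estimation. {\it Proceedings of STOC}. arXiv:2206.10942.

\bibitem[Kunisky et~al.(2019)]{kwb}
Kunisky, D., A. S. Wein, A. S. Bandeira. 2019. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

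\bibitem[Li and Barron(1999)]{lb}
Li, J. Q., A. R. Barron. 1999. Mixture density estimation. {\it Advances in Neural Information Processing Systems} {\bf 12}.

\bibitem[Moitra and Valiant(2010)]{mv}
Moitra, A., G. Valiant. 2010. Settling the polynomial learnability of mixtures of Gaussians. {\it Proceedings of FOCS}.

\bibitem[Pang et~al.(2023)]{pang}
Pang, X., S. Zhu, Z. Hu. 2023. Chance constrained program with quadratic randomness: A unified approach based on Gaussian mixture distribution. arXiv:2303.00555.

\bibitem[Richard and Montanari(2014)]{rm}
Richard, E., A. Montanari. 2014. A statistical model for tensor PCA. {\it Advances in Neural Information Processing Systems} {\bf 27}.

\bibitem[Wein et~al.(2019)]{wem}
Wein, A. S., A. El Alaoui, C. Moore. 2019. The Kikuchi hierarchy and tensor PCA. {\it Proceedings of FOCS}.

\end{thebibliography}
\end{document}
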